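\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Composite Likelihood for Rating Migrations:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Djogbenou, Gouri\'eroux, Jasiak and Bandehali on the consistency and asymptotic normality of the composite likelihood estimator in the stochastic factor ordered Probit model. The objective function is linear in one statistic, the time average of the observed migration matrices. One inequality and one identity then carry the limit theorems for this average over to the estimator. The proof uses no uniform convergence, no expansion of the score and no mixing theory. The compactness and convexity assumptions on the parameter set are removed, and no assumption is added.
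\end{abstract}

\section{Introduction}

Banks that compute their regulatory capital from internal ratings need a model in which the ratings of different firms move together. The ordered Probit model with an unobserved autoregressive factor serves this purpose [\citet{GG2005}]. Its likelihood is an integral over the whole factor path, which can be approximated by simulation [\citet{Feng2008}] or, in related specifications, by Laplace and particle methods [\citet{HKS2024}]. \citet{DGJB}, henceforth DGJB, avoid this integral by maximizing a composite likelihood [see also \citet{B2020}]. Their main theorem, Proposition 3, shows that the estimator at lag 1 is consistent and asymptotically normal at rate $\sqrt T$ when the number of firms $n$ and the number of dates $T$ both grow.

The proof in DGJB, which is the only one we know of, follows the general theory of extremum estimators. It treats in turn identification, the convergence of the transition frequencies uniformly in time, the uniform convergence of the objective function on a compact set, and the convergence of its Hessian at an intermediate point. It ends with a central limit theorem for mixing processes.

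Most of this can be avoided, because the objective function is linear in the time average $\bar p$ of the observed migration matrices. Consistency follows from $\log(1+w)\le w$. The first-order conditions can be rearranged into an exact expression for the estimation error in terms of the error in $\bar p$. It remains to study $\bar p$, for which a first moment bound and a telescoping sum suffice.

The tools are classical, and the contribution is their use to shorten this proof. Treating a multinomial likelihood estimator as a function of the frequencies, with first derivatives only, is the approach of \citet{Birch1964}. The square root substitution in Section 4.2 is the usual Hellinger bound [see e.g. \citet{vdV1998}, Lemma 5.35]. The telescoping sum is due to \citet{GL1978}. The formulas in Section 3.3 condense the identification argument of DGJB. All these steps are proved below. Apart from Slutsky's lemma and the Cram\'er--Wold device, we quote only the ergodic theorem and the martingale central limit theorem.

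Section 2 recalls the model. Section 3 defines the estimator and solves the identification problem. Section 4 derives the theorem, which is stated as Proposition 1, and Section 5 concludes. The behavior of $\bar p$ is established in Appendix A. The assumptions keep the numbers they have in DGJB. Arrays indexed by $(j,k)$ are read as column vectors of length $K^2$, and $\|\cdot\|$ is the Euclidean norm.

\section{The Factor Ordered-Probit Model}

Firm $i=1,\dots,n$ has rating $y_{i,t}\in\{1,\dots,K\}$ at date $t=1,\dots,T$, where $K\ge2$. Given thresholds $-\infty=c_1<c_2<\dots<c_{K+1}=+\infty$, the rating is $k$ when a latent score $y^*_{i,t}$ lies in $[c_k,c_{k+1})$. The scores and the unobserved factor satisfy
\begin{align}
y^*_{i,t}&=\delta_j+\beta_jf_t+\sigma_ju_{i,t}\quad\text{if } y_{i,t-1}=j, & \sigma_j&>0,\\
f_t&=\rho f_{t-1}+\sqrt{1-\rho^2}\,\eta_t, & |\rho|&<1.
\end{align}

\noindent{\bf Assumption A.1:} All the shocks $u_{i,t}$ and $\eta_t$ are independent and $N(0,1)$.

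\medskip
\noindent{\bf Assumption A.2:} The process $(f_t)$ is the stationary solution of (2.2).

\medskip
Thus $f_t=\sqrt{1-\rho^2}\sum_{s\ge0}\rho^s\eta_{t-s}$ is $N(0,1)$, and the process is ergodic as a moving average of an i.i.d. sequence. Let $\Phi$ be the standard normal distribution function. When the factor equals $f$, the probability of a move from $j$ to $k$ is
\begin{equation}\label{r}
r_{jk}(f)=\Phi\Big(\frac{c_{k+1}-\delta_j-\beta_jf}{\sigma_j}\Big)-\Phi\Big(\frac{c_k-\delta_j-\beta_jf}{\sigma_j}\Big).
\end{equation}
The array $r(f)$ is always evaluated at the true parameter values. It is a bounded Lipschitz function of $f$.

\section{The Conditional Composite Likelihood}

\subsection{Expected Transition Probabilities}

Put $\gamma_j=(\beta_j^2+\sigma_j^2)^{1/2}$. As in DGJB, the origin and scale of the score are fixed by $c_2=0$ and $\gamma_1=1$. The parameter to be estimated is
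\[
\theta=(c_3,\dots,c_K,\ \delta_1,\dots,\delta_K,\ \gamma_2,\dots,\gamma_K)'.
\]
It ranges over the open set $\mathcal U\subset\mathbb R^{3(K-1)}$ where the thresholds increase strictly and all $\gamma_j>0$. On $\mathcal U$, the functions
\begin{equation}\label{p}
p_{jk}(\theta)=\Phi\Big(\frac{c_{k+1}-\delta_j}{\gamma_j}\Big)-\Phi\Big(\frac{c_k-\delta_j}{\gamma_j}\Big)
\end{equation}
are smooth and positive, and $\sum_kp_{jk}(\theta)=1$. Let $\theta_0$ be the true value and $p^0=p(\theta_0)$. Since $\delta_j+\beta_jf_t+\sigma_ju_{i,t}$ is $N(\delta_j,\gamma_j^2)$, we have
\begin{equation}\label{mean}
E\,r(f_t)=p^0.
\end{equation}

\subsection{The Objective Function}

Let $\hat p_{jk,t}(n)$ be the fraction of the firms rated $j$ at $t-1$ that are rated $k$ at $t$.\footnote{If class $j$ is empty, any convention with values in $[0,1]$ may be used. Assumption A.4 below refers to the convention chosen.} For given weights $\pi_j$, the composite log-likelihood at lag 1, divided by $T-1$, is
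\begin{equation}\label{ell}
\ell(\theta)=\sum_{j,k}\pi_j\,\bar p_{jk}\log p_{jk}(\theta),\qquad\text{where }\ \bar p_{jk}=\frac1{T-1}\sum_{t=2}^T\hat p_{jk,t}(n).
\end{equation}
The estimator $\hat\theta$ is any measurable choice of a maximizer of $\ell$ over a set $\Theta\subset\mathcal U$. It is given an arbitrary value on samples for which there is no maximizer.

\medskip
\noindent{\bf Assumption A.3 b):} The data follow the model, and $\theta_0$ is an interior point of $\Theta$.

\medskip
Let $S(\theta)$ be the matrix whose column $(j,k)$ is $\pi_j\,\partial\log p_{jk}(\theta)/\partial\theta$. Differentiating \eqref{ell} and the identities $\sum_kp_{jk}(\theta)=1$ gives
\begin{equation}\label{score}
\frac{\partial\ell(\theta)}{\partial\theta}=S(\theta)\,\bar p,\qquad S(\theta)\,p(\theta)=0.
\end{equation}
Write $S_0=S(\theta_0)$ and $D_0=\partial p(\theta_0)/\partial\theta'$. Differentiating the second identity gives the usual equivalent forms of the information matrix,
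\begin{equation}\label{J}
J_0:=-\sum_{j,k}\pi_jp^0_{jk}\frac{\partial^2\log p_{jk}(\theta_0)}{\partial\theta\,\partial\theta'}
=S_0D_0=\sum_{j,k}\frac{\pi_j}{p^0_{jk}}\frac{\partial p_{jk}(\theta_0)}{\partial\theta}\frac{\partial p_{jk}(\theta_0)}{\partial\theta'}.
\end{equation}

\noindent{\bf Assumption A.6:} $J_0$ is positive definite.\footnote{The minus sign in \eqref{J} appears in Proposition 3 of DGJB. Its absence from their statement of A.6 is a misprint.}

\subsection{Identification}

Assumption A.6 forces every $\pi_j$ to be positive, because $\delta_j$ enters only row $j$ of $p(\theta)$. It also forces $K\ge3$, because $J_0$ has order $3(K-1)$, while the unit row sums bound its rank by $K(K-1)$.

For a transition matrix $q$ with positive entries, put $x_{jk}=\Phi^{-1}(q_{j1}+\dots+q_{j,k-1})$ for $k=2,\dots,K$. If $q=p(\theta)$, then $x_{jk}=(c_k-\delta_j)/\gamma_j$, and therefore
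\begin{equation}\label{G}
c_k=x_{1k}-x_{12},\qquad \gamma_j=\frac{x_{13}-x_{12}}{x_{j3}-x_{j2}},\qquad \delta_j=-\gamma_jx_{j2}.
\end{equation}
Since $x_{j3}>x_{j2}$, these formulas define a smooth map $G$ on the positive transition matrices, and $G(p(\theta))=\theta$ for all $\theta\in\mathcal U$.

\section{Asymptotic Properties of the Estimator}

\subsection{The Asymptotics}

Let $\Delta_{jk,t}(n)=\sup_{m\ge n}|\hat p_{jk,t}(m)-r_{jk}(f_t)|$. The remaining assumption that we take from DGJB is the following.

\medskip
\noindent{\bf Assumption A.4:}

i) There are functions $g_{jk}$ with $E\,g_{jk}(f_t)<\infty$ such that, for all $j,k,t,n$ and $\epsilon>0$,
\[
P[\Delta_{jk,t}(n)>\epsilon\mid f_t]\le\frac{g_{jk}(f_t)}{n\epsilon^2}.
\]

ii) $n,T\to\infty$ and $T/n\to0$.

\begin{lemma}
Under Assumptions A.1, A.2 and A.4, $\bar p\to p^0$ almost surely, and
\[
\sqrt T\,(\bar p-p^0)\xrightarrow{d}N(0,\Omega),\qquad \Omega=\sum_{h=-\infty}^{\infty}\operatorname{Cov}[r(f_t),r(f_{t-h})],
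\]
where the series converges absolutely.
\end{lemma}
\textbf{Proof.} See Appendix A.

\subsection{Consistency}

For $\theta\in\mathcal U$, define $w_{jk}>-1$ by $p_{jk}(\theta)=p^0_{jk}(1+w_{jk})^2$. The unit row sums give $\sum_kp^0_{jk}(2w_{jk}+w_{jk}^2)=0$ for each $j$. As $\log(1+w)\le w$ and $\pi_j\bar p_{jk}\ge0$,
\begin{equation}\label{ineq}
\ell(\theta)-\ell(\theta_0)\le2\sum_{j,k}\pi_j\bar p_{jk}w_{jk}
=2\sum_{j,k}\pi_j(\bar p_{jk}-p^0_{jk})w_{jk}-\sum_{j,k}\pi_jp^0_{jk}w_{jk}^2.
\end{equation}
By the Cauchy--Schwarz inequality, with $C=2\max_j\pi_j/\min_{j,k}(\pi_jp^0_{jk})$,
\begin{equation}\label{loc}
\ell(\theta)\ge\ell(\theta_0)\quad\Longrightarrow\quad\|w\|\le C\,\|\bar p-p^0\|.
\end{equation}

Let $B\subset\Theta$ be any closed ball of positive radius centered at $\theta_0$. Recall that $\theta=G(p(\theta))$ and that $G$ is continuous at $p^0$. Hence, once $\|\bar p-p^0\|$ is small enough, \eqref{loc} places every $\theta$ with $\ell(\theta)\ge\ell(\theta_0)$ in the interior of $B$. The maximum of the continuous function $\ell$ over $B$ is then its maximum over $\Theta$, and all maximizers are interior to $B$. By Lemma 1, this is almost surely the case for all large $T$. As $B$ can be taken arbitrarily small, $\hat\theta\to\theta_0$ almost surely.

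\subsection{Asymptotic Normality}

At an interior maximizer, \eqref{score} gives $S(\hat\theta)\,p(\hat\theta)=0=S(\hat\theta)\,\bar p$. Subtracting $S(\hat\theta)\,p^0$ from both sides, we get
\begin{equation}\label{id}
S(\hat\theta)\,[p(\hat\theta)-p^0]=S(\hat\theta)\,(\bar p-p^0).
\end{equation}
For $\theta\in B$, write $p(\theta)-p^0=D(\theta)(\theta-\theta_0)$, where $D(\theta)$ is the average of $\partial p/\partial\theta'$ over the segment from $\theta_0$ to $\theta$. By consistency, $S(\hat\theta)\to S_0$ and $S(\hat\theta)D(\hat\theta)\to S_0D_0=J_0$, which is invertible. So, with probability tending to one,
\begin{equation}\label{exact}
\sqrt T\,(\hat\theta-\theta_0)=[S(\hat\theta)D(\hat\theta)]^{-1}S(\hat\theta)\;\sqrt T\,(\bar p-p^0).
\end{equation}
By Lemma 1 and Slutsky's lemma, the limit law is $N(0,J_0^{-1}S_0\Omega S_0'J_0^{-1})$. This proves the following result.

\begin{proposition}
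Under Assumptions A.1, A.2, A.3 b), A.4 and A.6, almost surely the composite likelihood has a maximizer for all large $T$ and $\hat\theta\to\theta_0$. Moreover,
\[
\sqrt T\,(\hat\theta-\theta_0)\xrightarrow{d}N\Big[0,\ J_0^{-1}\Big(\sum_{h=-\infty}^{\infty}I_{0h}\Big)J_0^{-1}\Big],
\]
where $J_0$ is given by \eqref{J} and $I_{0h}=S_0\operatorname{Cov}[r(f_t),r(f_{t-h})]\,S_0'$.
\end{proposition}

Four remarks relate this statement to the original one.

\medskip
\noindent(a) Proposition 1 contains Proposition 3 of DGJB. The matrices $I_{0h}$ are the same, with the weights $\pi_j$ moved from the covariance into $S_0$. Their Assumptions A.3 a) and A.5, which make the parameter set compact and convex, are not needed. In particular, one may take $\Theta=\mathcal U$.

\medskip
\noindent(b) Assumption A.6 holds if and only if $K\ge3$ and all $\pi_j>0$. Necessity was seen in Section 3.3. Conversely, differentiating $G(p(\theta))=\theta$ shows that $D_0$ has full column rank, so the last expression in \eqref{J} is positive definite.

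\medskip
\noindent(c) Averaging over dates is sharper than seeking uniformity over dates. A union bound turns A.4 i) into a maximal error $O_p(\sqrt{T/n})$, and this bound is negligible at scale $1/\sqrt T$ only if $T^2/n\to0$. Appendix A.1 bounds the average error by $O_p(1/\sqrt n)$, for which $T/n\to0$ is enough.

\medskip
\noindent(d) In their applications, DGJB omit the row of the default state and its parameters $\delta_K,\gamma_K$. If $K\ge3$ and the other weights are positive, the proof applies unchanged with $j=1,\dots,K-1$.

\section{Conclusion}

The composite likelihood estimator at lag 1 depends on the panel only through the average migration matrix. Inequality \eqref{ineq} and identity \eqref{id}, which are both deterministic, reduce its asymptotic theory to that of this average. The dependence across firms and dates then has to be handled only once, for a bounded statistic that does not involve the argument $\theta$ of the objective function.

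\section*{Appendix A: Proof of Lemma 1}

Write
\[
\bar p-p^0=e+\frac1{T-1}\sum_{t=2}^T[r(f_t)-p^0],\qquad e_{jk}=\frac1{T-1}\sum_{t=2}^T[\hat p_{jk,t}(n)-r_{jk}(f_t)].
\]
We show that $\sqrt T\,e\to0$ in probability and $e\to0$ almost surely, and then that the second term has the two limits stated in the lemma.

\subsection*{A.1. The Cross-Sectional Error}

Fix $j,k$ and drop them from the notation. Taking expectations in A.4 i) with $\epsilon=x/\sqrt n$ gives $P[\sqrt n\,\Delta_t(n)>x]\le Eg(f_t)/x^2$. Integrating over $x\ge1$, we get
\[
E\,\Delta_t(n)\le M/\sqrt n,\qquad M=1+Eg(f_t).
\]
Hence $E|\sqrt T\,e|\le M\sqrt{T/n}\to0$.

For the almost sure convergence, note that eventually $n\ge T$. If $2^s<T\le2^{s+1}$, then $|e|\le Y_s:=2^{-s}\sum_{t=2}^{2^{s+1}}\Delta_t(2^s)$. The bounds $EY_s\le2M\,2^{-s/2}$ are summable, so $Y_s\to0$ almost surely.

\subsection*{A.2. The Factor Average}

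By \eqref{mean} and the ergodic theorem, the time average of $r(f_t)-p^0$ tends to zero almost surely.

For the limit law, we use the martingale central limit theorem of \citet{Bil1961} and \citet{Ibr1963} [see also \citet{RR2004}, Theorem 31]: \emph{if $(d_t)$ is a stationary, ergodic, square integrable martingale difference sequence, then $T^{-1/2}\sum_{t=1}^Td_t\xrightarrow{d}N(0,Ed_1^2)$.}

By the Cram\'er--Wold device, it is enough to consider $\psi(x)=a'[r(x)-p^0]$ for a fixed vector $a$. By \eqref{r}, this function is Lipschitz, with constant $\lambda$, say. For $h\ge0$ and $Z\sim N(0,1)$, put
\[
\psi_h(x)=E[\psi(f_{t+h})\mid f_t=x]=E\,\psi\big(\rho^hx+\sqrt{1-\rho^{2h}}\,Z\big).
\]
Then $\psi_h$ is Lipschitz with constant $\lambda|\rho|^h$, and $E\psi_h(f_t)=0$. Therefore
\[
E\,\psi_h(f_t)^2\le E[\psi_h(f_t)-\psi_h(0)]^2\le\lambda^2\rho^{2h}.
\]
Since $\operatorname{Cov}[\psi(f_{t+h}),r_{jk}(f_t)]=E[\psi_h(f_t)r_{jk}(f_t)]$, this bound, with $a$ running through the coordinate vectors, shows that the series $\Omega$ converges absolutely. It also shows that $v=\sum_{h\ge1}\psi_h$ converges in $L^2$ of the standard normal law. By the Markov property,
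\[
E[\psi(f_t)+v(f_t)\mid f_{t-1},f_{t-2},\dots]=\sum_{h\ge0}\psi_{h+1}(f_{t-1})=v(f_{t-1}).
\]
So $d_t=\psi(f_t)+v(f_t)-v(f_{t-1})$ is a stationary, ergodic, square integrable martingale difference sequence. It is orthogonal to $v(f_{t-1})$, whence
\[
Ed_t^2=E[\psi(f_t)+v(f_t)]^2-Ev(f_{t-1})^2=E\psi(f_t)^2+2\sum_{h\ge1}E[\psi(f_t)\psi(f_{t+h})]=a'\Omega a.
\]
Finally,
\[
\frac1{\sqrt T}\sum_{t=2}^T\psi(f_t)=\frac1{\sqrt T}\sum_{t=2}^Td_t+\frac{v(f_1)-v(f_T)}{\sqrt T}.
\]
The last term tends to zero in $L^2$, so the left side converges in law to $N(0,a'\Omega a)$. As $T/(T-1)\to1$, the lemma follows. \hfill$\square$

\end{document}
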